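# Event-Triggered Tracking Control of Networked and Quantized Control Systems with the Optimal Accuracy Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately a nonlinear plant can track a reference over multiple asynchronous networks with fixed finite alphabets, as the access periods tend to zero. We assume twice continuously differentiable dynamics, a bounded reference with Lipschitz input, and a common clock within each network. The network-free loop is exponentially stable on a known ball, and its controller can rest when the two outputs agree. We first design decentralized event-triggered mechanisms, together with a causal decoder that replaces the zero-order hold of the feedforward input. Next, we prove an input-to-state estimate that does not involve the error on the reference output, and we bound the residual error through the smoothness of the feedforward input, which the design does not know. For control-affine plants with a full-rank input matrix and a sufficiently rich set of references, a converse covers all deterministic schemes with bounded inputs. The two exponents coincide under a delay condition that includes all delays shorter than the access period. For band-limited inputs, the optimal error is exponentially small in the access rate. Finally, an example is worked out.

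## I. Introduction

In networked and quantized control systems (NQCS), signals reach their destinations intermittently, late and with finite precision. The emulation approach starts from a controller designed without the network and asks which of its properties survive [6]. For stabilization, the network-induced errors can vanish together with the state. For tracking they persist, because the reference keeps moving, and so the accuracy is as important as the stability.

Time-triggered tracking was analyzed in [3]–[5]. Ren, Dimarogonas and Jungers [1] treated multiple asynchronous networks with quantizers and event-triggered mechanisms (ETMs); see [2] for the multi-agent case. Their Theorem 1 bounds the tracking error by a decaying term plus
$$\varphi_1(\|e_{\rm f}\|)+\varphi_2(\|e_{\rm r}\|),\tag{1}$$
where $e_{\rm f}$ and $e_{\rm r}$ are the network-induced errors on the feedforward input and on the reference output. These errors are internal signals, and the theorem does not say how small the residual can be made. It also assumes that the quantizers never saturate and that each delay ends before the next sample. Larger delays are handled for stabilization in [7]. Asymptotic tracking over a finite channel is possible when a known autonomous system generates the reference [8], and rate-cost tradeoffs are known for stochastic linear systems [9]. To our knowledge, the optimal worst-case accuracy in the setting of [1] has not been determined.

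Our first contribution (Theorem 1) removes the term in $e_{\rm r}$ from (1) and bounds the remaining residual explicitly. Non-saturation is proved, two symbols per access suffice, and the admissible delay does not shrink with the access period. Our second contribution (Theorem 2) is a converse for control-affine plants with a full-rank input matrix. It covers all deterministic ETMs, protocols, quantizers and holding devices with bounded inputs. Under the assumptions of both theorems, one network with $Q$ symbols, period $T$, delays at most $T$ and one input of bandwidth $\Omega$ has the optimal error
$$Q^{-(1+o(1))\pi/(\Omega T)}\qquad(T\to0).$$
The same design attains the optimal exponent for every smoothness class defined below. These gains require hypotheses that differ from those of [1], notably exponential stability, common clocks and a decoder at the actuator. Remark 1 gives the comparison.

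Several ingredients are classical. The exponent is given by a reverse water-filling integral, as in the entropy results of Kolmogorov and Tikhomirov [10] and Lorentz [11]. The encoder uses predictive quantization (see [12] for the Gaussian theory) with a Szegő–Kolmogorov spectral factor. Exponential accuracy from coarse samples is known in sigma-delta modulation [13], [14], where the decoder is restricted to a low-pass filter; our results do not concern that restricted problem. We also use relative triggering [15], logarithmic quantization [16], and the measurement of an input error through its integral, as in spiking control [17], [18]. What is new is a causal scheme that reaches the entropy exponent inside a delayed nonlinear loop, for all smoothness classes at once.

Section II collects preliminaries and Section III formulates the problem. Section IV develops the feedforward codec, and Section V contains the main results. An example and conclusions follow in Sections VI and VII.

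## II. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the supremum norm on $\mathbb R$, $s_+:=\max\{s,0\}$ and $\operatorname{sinc}s:=\sin(s)/s$. The constant $C$ may change from line to line. For a signal $e$ on $[0,\infty)$, extended by zero, let
$$[e]_t:=\max_{t-1\le s\le t}\Big|\int_s^te\Big|+\int_{t-1}^t|e|^2 .$$

Let $\mathcal B_\omega$ be the space of bounded continuous functions with Fourier spectrum in $[-\omega,\omega]$, and let $\mathcal E_\omega(u):=\inf_{g\in\mathcal B_\omega}\|u-g\|$. We use four standard facts; see, e.g., [19].

- **(P1)** If $g\in\mathcal B_\omega$, then $\|\dot g\|\le\omega\|g\|$. If $u$ is bounded and $K$-Lipschitz, then $\mathcal E_\omega(u)\le CK/\omega$.
- **(P2)** Let $\psi$ be Lipschitz with compact support, and let $K_\psi$ be the convolution operator with multiplier $\psi$. Its kernel has $L^1$ norm at most $\Lambda(\psi):=(\|\psi\|_{L^2}\|\psi'\|_{L^2})^{1/2}$. If $\psi\equiv c$ on $[-\omega,\omega]$, then $K_\psi g=cg$ on $\mathcal B_\omega$, and hence $\|K_\psi v-cv\|\le(\Lambda(\psi)+|c|)\mathcal E_\omega(v)$.
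- **(P3)** The Fejér mean of degree $d\ge2$ of a nonnegative, $2\pi$-periodic, $K$-Lipschitz function is nonnegative, has the same average, and differs from it by at most $CK\ln(d)/d$.
- **(P4)** If $g\in\mathcal B_\pi\cap L^2$, then $g(s)=\sum_kg(k)\operatorname{sinc}(\pi(s-k))$.

**Definition 1.** A *profile* is a nonincreasing function $A:(0,\infty)\to[0,1]$, not identically zero, with $A(\omega)\le1/(1+\omega)$. The class $\mathcal C(A)$ consists of the $1$-Lipschitz functions $u:\mathbb R\to[-1,1]$ with $\mathcal E_\omega(u)\le A(\omega)$ for all $\omega>0$. With $\ln0:=-\infty$, define
$$a(\omega):=\frac{A(\omega)}{1+\omega},\qquad H_A(L):=\frac1\pi\int_0^\infty\big(L+\ln a(\omega)\big)_+\,d\omega .\tag{2}$$

The function $H_A$ is convex, vanishes at $0$ and grows at least linearly. Since $a(\omega)\le\omega^{-2}$, it satisfies $H_A(L)\le e^{L/2}$. Hence, for $r\ge1$, the equation $H_A(L)=r$ has a unique solution, and
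$$2\ln r\le L\le C_Ar\tag{3}$$
with $C_A$ depending only on $A$.

## III. Problem Formulation

### A. Tracking Problem of NQCS

As in [1], the plant, the reference system and the network-free controller are
$$\begin{aligned}
\dot x_{\rm p}&=f_{\rm p}(x_{\rm p},u),& y_{\rm p}&=g_{\rm p}(x_{\rm p}),\\
\dot x_{\rm r}&=f_{\rm p}(x_{\rm r},u_{\rm f}),& y_{\rm r}&=g_{\rm p}(x_{\rm r}),\\
\dot x_{\rm c}&=f_{\rm c}(x_{\rm c},y_{\rm p},y_{\rm r}),& u_{\rm c}&=g_{\rm c}(x_{\rm c}),
\end{aligned}\tag{4}$$
with $u=u_{\rm c}+u_{\rm f}$. Let $\eta:=x_{\rm p}-x_{\rm r}$, $\xi:=(\eta,x_{\rm c})$ and $y_\eta:=y_{\rm p}-y_{\rm r}$. The objective is to minimize the *residual error*
$$E:=\limsup_{t\to\infty}|\eta(t)|.$$

The reference $(x_{\rm r},u_{\rm f})$ belongs to a set $\mathcal R$. For all its members, $x_{\rm r}(t)$ lies in a fixed compact set $\mathcal X$ for $t\ge0$. Each component of $u_{\rm f}$ is defined on $\mathbb R$, bounded by a known $M$, and $M$-Lipschitz. At time $t$, only its values on $[0,t]$ are available.

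### B. Information Transmission over Multiple Networks

There are $N$ networks. The $i$-th one carries the blocks $y^i_{\rm p},y^i_{\rm r},u^i_{\rm c},u^i_{\rm f}$, where $u^i_{\rm f}$ has $m_i\ge1$ components. Corresponding components of $y_{\rm p}$ and $y_{\rm r}$ are available at the same node, which can therefore form $y_\eta$.

**Assumption 1.** Network $i$ has exogenous access times $0=t^i_0<t^i_1<\cdots\to\infty$ with gaps at most $T_i$. Each access conveys one of $Q_i\ge2$ symbols, one of which is silence. The devices of network $i$ share a clock, and its receivers know $t^i_j$ and the corresponding symbol by time $t^i_j+\Delta_i$.

The networks need not be synchronized with each other, and $\Delta_i>T_i$ is allowed. Since silence counts as a symbol, the information carried by triggering decisions is included. The rate per feedforward component is
$$r_i:=\frac{\ln Q_i}{m_iT_i}.$$
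A reference *has profiles* $A_1,\dots,A_N$ if all components of $u^i_{\rm f}/M$ belong to $\mathcal C(A_i)$. We then define $L_i$ by
$$H_{A_i}(L_i)=r_i.\tag{5}$$

### C. Time-Scheduling Protocol

We use a weighted Round-Robin protocol in which each access serves one scalar signal. Every $\lceil r_i^{3/4}\rceil$-th access is a *loop slot*. The other accesses are dealt cyclically to the $m_i$ feedforward components.

Consecutive loop slots are at most $Cr_i^{-1/4}$ apart. A half-open interval of length $h$ contains at least $h/T_i-1$ accesses. During such an interval, each feedforward component can therefore send one of at least
$$Q_i^{-3}\exp\big(r_ih(1-r_i^{-3/4})\big)\tag{6}$$
words.

## IV. Development of the Feedforward Codec

In this section we drop the index $i$ and write $u$ for one component of $u^i_{\rm f}/M$. All constants are absolute, and $r$ exceeds a threshold that depends only on $Q$.

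The encoder runs the filter $\dot v^0=-v^0+u$, $v^0(0)=0$. Let $v(t):=\int_0^\infty e^{-s}u(t-s)\,ds$. Then $\|v\|\le1$, $|v^0(t)-v(t)|\le e^{-t}$, and $\dot v=u-v$ is $3$-Lipschitz.

For $g\in\mathcal B_\omega$, the filtered version of $g$ lies in $\mathcal B_\omega$. The filtered version of $u-g$ is bounded by $\|u-g\|$ and is $2\|u-g\|$-Lipschitz. Thus (P1) gives
$$\mathcal E_\omega(v)\le Ca(\omega)\qquad\text{for }u\in\mathcal C(A).\tag{7}$$

A *level* is an integer $n$ with $2\ln r-1\le n\le r^{4/3}$, so all levels are large when $r$ is. For a level $n$, put
$$q:=\sqrt{n\ln n},\qquad h:=q/r,\qquad \epsilon:=e^{14q-n}.$$

**Lemma 1.** Let $n$ be a level and let $H_A(n)\le r$. There is an entire function $P(\zeta)=\sum_{j\ge0}p_j\zeta^j$ with real coefficients and $p_0=1$ such that:

(a) $\sum_j|p_j|\le e^q/n$;

(b) the Taylor coefficients $p_j^*$ of $1/P$ satisfy $\sum_{j\le d}|p^*_j|\le e^{3\sqrt{qd}}$ for all $d\ge1$;

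(c) for every $u\in\mathcal C(A)$, we have $\|\sum_jp_jv(\cdot-jh)\|\le\epsilon$, and $\|v-\bar v\|\le\epsilon$ for some $\bar v\in\mathcal B_{2/h}$.

For each $n$, only finitely many functions $P$ occur as $A$ varies.

*Proof.* Put $\ell:=n-9q$, $\beta:=1/(nh)$, and $a(\omega):=1$ for $\omega\le0$. Define
$$w_l:=\lceil(\ell+\ln a(l\beta))_+\rceil\ \ (l\le n),\qquad w_l:=0\ \ (l>n).$$
These are nonincreasing integers in $[0,n]$, constant for $l\le0$. The function $P$ will depend only on them, which gives the last assertion.

Let $W$ be the even $2\pi$-periodic function that on $[0,\pi]$ interpolates the values $W(l/n)=w_{l-2}$ linearly. It is $n^2$-Lipschitz. By convexity, $hH_A(\ell)\le q\ell/n=q-9\ln n$. By monotonicity, the average of $W$ therefore satisfies
$$\bar W\le\frac1{\pi n}\Big(3w_0+\sum_{l=1}^nw_l\Big)\le\frac4\pi+hH_A(\ell)\le q-9\ln n+2 .$$

Let $\widetilde W(\theta)=\bar W+\sum_{j=1}^{n^3}c_j\cos j\theta$ be the Fejér mean of $W$. By (P3), $\widetilde W\ge0$ and $|\widetilde W-W|\le1$. Nonnegativity gives $|c_j|\le2\bar W\le2q$. Define
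$$P(\zeta):=\exp\Big(-\sum_jc_j\zeta^j\Big).$$
On the unit circle,
$$|P(e^{{\rm i}\theta})|=e^{\bar W-\widetilde W(\theta)},\qquad |P'|\le n^7|P|.\tag{8}$$

The Cauchy–Schwarz inequality and Parseval's identity give $\sum|p_j|\le1+2n^7e^{\bar W}\le e^q/n$, which is (a).

For $s>0$, comparison of power series gives
$$\sum_{j\le d}|p_j^*|\le e^{sd}\exp\Big(2q\sum_{j\ge1}e^{-sj}\Big)\le e^{sd+2q/s}.$$
The choice $s=\sqrt{2q/d}$ proves (b).

For (c), let $\chi_l(\omega):=(1-\big||\omega|/\beta-l\big|)_+$, $\chi:=\sum_{l=0}^n\chi_l$ and $\bar v:=K_\chi v$. Then $\bar v\in\mathcal B_{2/h}$, and $\chi=1$ on $[-1/h,1/h]$. Monotonicity of the integrand in (2) gives $\ell+\ln a(1/h)\le\pi hH_A(\ell)\le\pi q$. By (P2) and (7),
$$\|v-\bar v\|\le n^Ce^{\pi q-\ell}.$$

Next let $\psi_l(\omega):=P(e^{-{\rm i}\omega h})\chi_l(\omega)$. Its support has measure at most $4\beta$. On this support $|\omega h|\le(l+1)/n$, so $W(\omega h)\ge w_{l-1}$. From (8),
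$$|\psi_l|+\beta|\psi_l'|\le n^Ce^{q-w_{l-1}},\qquad\text{so}\qquad\Lambda(\psi_l)\le n^Ce^{q-w_{l-1}}.$$
For $l\ge2$, $\psi_l$ vanishes on $[-(l-1)\beta,(l-1)\beta]$. Use (P2) and (7) in that case, and $\|v\|\le1$ for $l\le1$. This gives
$$\|K_{\psi_l}v\|\le n^Ce^{q-w_{l-1}}a((l-1)\beta)\le n^Ce^{q-\ell}.$$
Since $\sum_jp_j\bar v(\cdot-jh)=\sum_{l=0}^nK_{\psi_l}v$, both norms in (c) are at most $n^Ce^{(1+\pi)q-\ell}\le e^{5q-\ell}=\epsilon$. ∎

Each pair $(n,P)$ defines a *codec*, as follows.

*Encoder.* Since $P$ is entire, we can fix $\rho\in[e^{-h},1)$ with $\sum|p_j|\rho^{-j}\le2e^q/n$. The quantization parameter is $\mu_k:=\max\{\epsilon,\rho^k\}$, $k\in\mathbb Z$. With $\tilde v_k:=0$ for $k<0$, compute for $k\ge0$
$$\check v_k:=-\sum_{j\ge1}p_j\tilde v_{k-j},\qquad s_k:=\operatorname{round}\frac{v^0(kh)-\check v_k}{\mu_k},\qquad \tilde v_k:=\check v_k+\mu_ks_k.\tag{9}$$
An *overflow* occurs if $|s_k|>7e^q/n$. Otherwise $s_k$ is sent during $(kh,(k+1)h]$. Since $qr^{-3/4}\le1$, the number (6) is at least $Q^{-3}e^{q-1}\ge16e^q/n$. Hence these integers and one extra *restart* word can be sent.

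*Decoder.* With $J:=\lceil256q\rceil$, take the Ingham-type product [20]
$$\Pi(s):=\prod_{j\ge1}\Big(\operatorname{sinc}\frac{s}{4^jJ}\Big)^{2^jJ},\qquad \varphi(s):=\operatorname{sinc}(\pi s)\Pi(s).$$
Then $\Pi(0)=1$, and $\Pi\in\mathcal B_1$ because $\sum_j2^{-j}=1$. If $|s|\ge4eJ$, the largest $j$ with $4^jeJ\le|s|$ gives $|\Pi(s)|\le e^{-2^jJ}\le e^{-\sqrt{J|s|}/4}$. Together with $|\Pi|\le1$, this yields
$$|\varphi(s)|\le|\Pi(s)|\le e^{J-4\sqrt{q|s|}}\qquad(s\in\mathbb R).\tag{10}$$

Given $t$, let $k_0:=\lfloor(t-\Delta)/h\rfloor-2$. Let $\tilde v^{\,t}_k$ be generated by (9) with $s_k$ replaced by $0$ for $k>k_0$. With $h':=e^{-n/2}\le h$, define
$$v^\sharp(t):=\sum_k\tilde v^{\,t}_k\,\varphi(t/h-k),\qquad u^\sharp(t):=v^\sharp(t)+\frac{v^\sharp(t+h')-v^\sharp(t-h')}{2h'}.\tag{11}$$
The series converges by (b) and (10). The word $s_k$ arrives by time $(k+1)h+\Delta$, so $u^\sharp(t)$ uses only words received by time $t$.

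**Lemma 2.** Put $\varepsilon_n:=\exp(-n+300q+3\sqrt{r\Delta})$. Each codec has a time $t_*$ with the following property. If $P$ is obtained from $A$ by Lemma 1 and $u\in\mathcal C(A)$, then no overflow occurs, and
$$|v^\sharp(t)-v^0(t)|\le\varepsilon_n\qquad(t\ge t_*).\tag{12}$$

*Proof.* The errors $d_k:=\tilde v_k-v(kh)$ satisfy $|d_k|\le2\min\{\mu_k,1\}$ for all $k\in\mathbb Z$. Moreover $\mu_{k-j}\le\rho^{-j}\mu_k$, and
$$v(kh)-\check v_k=\sum_{j\ge0}p_jv((k-j)h)+\sum_{j\ge1}p_jd_{k-j}.$$
By (c), $|v^0(kh)-\check v_k|\le(2+4e^q/n)\mu_k$, which excludes overflow.

Take $t$ so large that $\mu_{k_0}=\epsilon$, and put $d^{\,t}_k:=\tilde v^{\,t}_k-v(kh)$. For $k>k_0$,
$$\sum_{0\le j<k-k_0}p_jd^{\,t}_{k-j}=-\sum_{j\ge0}p_jv((k-j)h)-\sum_{j\ge k-k_0}p_jd_{k-j}.$$
The right side has modulus at most $(1+4e^q/n)\epsilon\le e^q\epsilon$. Inverting this triangular system and using (b) gives $|d^{\,t}_k|\le\epsilon e^{q+3\sqrt{q(k-k_0)}}$. Since $k-k_0\le|t/h-k|+\Delta/h+3$,
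$$|d^{\,t}_k|\le\epsilon\exp\big(2q+3\sqrt{r\Delta}+3\sqrt{q|t/h-k|}\big).\tag{13}$$
This also holds for $k\le k_0$, except possibly for $k$ below a fixed index, where $|d^{\,t}_k|\le2$.

Apply (P4) to $s\mapsto\bar v(sh)\Pi(t/h-s)$, which lies in $\mathcal B_3\cap L^2$, at the point $s=t/h$. This gives $\bar v(t)=\sum_k\bar v(kh)\varphi(t/h-k)$. By (c), (10) and (13),
$$|v^\sharp(t)-v(t)|\le\epsilon+\sum_k(|d^{\,t}_k|+\epsilon)|\varphi(t/h-k)|\le C\epsilon e^{258q+3\sqrt{r\Delta}}+o(1).$$
The term $o(1)$ comes from the exceptional indices. It tends to zero as $t\to\infty$, at a rate that depends only on the codec. The other term is at most $\varepsilon_n/2$, and $|v^0-v|\le e^{-t}$. ∎

To dispense with knowledge of $A$, list the finitely many codecs of all levels by decreasing $n$, and start with the first. The encoder runs a copy of the decoder. If it observes an overflow or a violation of (12), its next word is the restart word. Both ends then pass to the next codec, whose time origin is the end of that word's transmission interval. The filter $v^0$ is not reset. If the list is exhausted, $u^\sharp:=0$.

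**Lemma 3.** Let $u\in\mathcal C(A)$, $H_A(L)=r$ and $L\le r^{4/3}$. For all large $t$, this procedure gives
$$|u^\sharp(t)-u(t)|^2+[u^\sharp-u]_t\le\exp\big(-L+C\sqrt{L\ln L}+6\sqrt{r\Delta}\big).\tag{14}$$

*Proof.* By (3), $\lfloor L\rfloor$ is a level. The class $\mathcal C(A)$ is shift invariant, and the bound on $|v^0-v|$ remains valid after a restart. By Lemma 2, the codec of level $\lfloor L\rfloor$ obtained from $A$ is never discarded. Thus the procedure settles on a codec of some level $n\ge\lfloor L\rfloor$ that satisfies (12). Eventually $|v^\sharp-v|\le2\varepsilon_n$.

Since $u=v+\dot v$ and $\dot v$ is Lipschitz, (11) gives $|u^\sharp-u|\le C(\varepsilon_n/h'+h')$. The difference quotient in (11) is the derivative of the average of $v^\sharp$ over $[t-h',t+h']$. That average is within $C(\varepsilon_n+h'^2)$ of $v(t)$. Hence $|\int_s^t(u^\sharp-u)|\le C\varepsilon_n$ for $t-1\le s\le t$.

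The left side of (14) is therefore at most
$$C\varepsilon_n^2e^n=C\exp\big(-n+600\sqrt{n\ln n}+6\sqrt{r\Delta}\big),$$
which decreases in $n$ for large $n$. ∎

## V. Main Results

We now state the assumptions on the loop, design the ETMs, and prove the upper and lower bounds.

### A. Assumptions

**Assumption 2.** The maps in (4) are of class $C^2$. Moreover, $g_{\rm c}(0)=0$ and $f_{\rm c}(0,y,y)=0$ for all $y$.

**Assumption 3.** There are $\rho_0,\lambda>0$ and $c_0\ge1$ such that, for every reference in $\mathcal R$, the network-free solutions with $|\xi(t_0)|\le\rho_0$ satisfy
$$|\xi(t)|\le c_0e^{-\lambda(t-t_0)}|\xi(t_0)|\qquad(t\ge t_0\ge0).$$
The networked system starts with $|\xi(0)|\le\rho_0$.

Assumption 2 says that the controller can rest when the outputs agree. Assumption 3 concerns only the network-free loop, and $\rho_0$ need not be small. A known bound on the initial state is also assumed in [1].

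### B. Decentralized Event-Triggered Mechanisms

Let $Z$ bound all components of $y_\eta,u_{\rm c},y_{\rm r},u_{\rm f}$ when $|\xi|\le(c_0+1)\rho_0$. Fix $\kappa\in(0,1/6]$, to be chosen below, and suppose $\Delta_i\le\kappa$. Put $\delta_i:=e^{-r_i^2}$ and $\delta:=\max_i\delta_i$.

The *loop quantizer* of network $i$ rounds $z\in[-Z,Z]$ toward zero to the set $\{0\}\cup\{\pm\delta_i(1+\kappa)^j:j\ge0\}$. Its error is at most $\kappa|z|+\delta_i$.

Each scalar component $z$ of $(y^i_\eta,u^i_{\rm c},y^i_{\rm r},u^i_{\rm f})$ is sampled at the times $k\kappa$. Let $z^{\rm last}$ be its last transmitted value, initially $0$. The quantized sample is sent if
$$\Gamma:=|z^{\rm last}-z(k\kappa)|-\kappa|z(k\kappa)|-\delta_i\ge0.\tag{15}$$
Otherwise its loop slots are silent.

For fixed $\kappa$ the quantizer has $O(r_i^2)$ values, so all these samples need $O(\ln r_i)$ loop slots. For small $T_i$, the interval $(k\kappa,(k+1)\kappa]$ contains that many. The receiver updates its held value $\bar z$, initially $0$, at time $(k+2)\kappa$. As long as there is no saturation, each $t\ge2\kappa$ therefore has an $s\in[t-3\kappa,t]$, $s\ge0$, with
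$$|\bar z(t)-z(s)|\le\kappa|z(s)|+\delta.\tag{16}$$

For $\delta\le\kappa$ and $t\ge2\kappa$, each component of $\bar u_{\rm f}-u_{\rm f}$ is thus bounded by $\kappa_1:=(4M+1)\kappa$. Define $\hat u_{\rm f}$ componentwise by projecting $Mu^\sharp$ onto $[\bar u_{\rm f}-2\kappa_1,\bar u_{\rm f}+2\kappa_1]$. The implemented controller is
$$\dot x_{\rm c}=f_{\rm c}(x_{\rm c},\bar y_{\rm r}+\bar y_\eta,\bar y_{\rm r}),\qquad u=\bar u_{\rm c}+\hat u_{\rm f}.\tag{17}$$
The network-induced errors are
$$e_{\rm a}:=(\bar y_\eta-y_\eta,\ \bar u_{\rm c}-u_{\rm c}),\qquad e_{\rm r}:=\bar y_{\rm r}-y_{\rm r},\qquad e_{\rm f}:=\hat u_{\rm f}-u_{\rm f}.$$

### C. Tracking Performance Analysis

**Theorem 1.** Let Assumptions 1–3 hold and fix the alphabets. There are $\kappa,T^*,\Delta^*,\alpha,C>0$ such that the following holds whenever $T_i\le T^*$ and $\Delta_i\le\Delta^*$ for all $i$.

(i) For every reference in $\mathcal R$, the solution exists for all $t\ge0$, the loop quantizers never saturate, $|u|\le C$, and
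$$|(\xi(t),e_{\rm a}(t))|\le Ce^{-\alpha t}|\xi(0)|+C\sup_{0\le s\le t}e^{-\alpha(t-s)}[e_{\rm f}]_s+C\delta.\tag{18}$$

(ii) Let the reference have profiles $A_1,\dots,A_N$ with $L_i\le r_i^{4/3}$, which by (3) holds for all small $T_i$. Then
$$E\le C\max_i\exp\big(-L_i+C\sqrt{L_i\ln L_i}+6\sqrt{r_i\Delta_i}\big).\tag{19}$$

Neither the scheme nor the constants depend on the profiles.

*Proof.* Fix $S\ge1$ with $c_0^2e^{-\lambda S}\le1/8$. We work on an interval $[0,\bar t\,]$ on which $|\xi|\le(c_0+1)\rho_0$, and restrict all times to it. There is no saturation on this interval. Until $\kappa$ is chosen, the constants $C$ do not depend on it, and we assume $\delta\le\kappa$.

*Step 1: error dynamics.* Let $F(t,\xi)$ be the network-free vector field, so that $F(t,0)=0$. Let $B(t)$ be the matrix with upper block $\partial_uf_{\rm p}(x_{\rm r},u_{\rm f})$ and lower block zero. It is bounded and Lipschitz in $t$.

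By Assumption 2, the derivative of $f_{\rm c}(x_{\rm c},y+y_\eta,y)$ with respect to $y$ vanishes at $(x_{\rm c},y_\eta)=0$, so it is $O(|\xi|)$. Taylor's formula then gives
$$|\dot\xi-F(t,\xi)-B(t)e_{\rm f}|\le C\big(|e_{\rm a}|+(|e_{\rm r}|+|e_{\rm f}|)|\xi|+|e_{\rm f}|^2\big).\tag{20}$$
By (16) and the projection, $|e_{\rm r}|+|e_{\rm f}|$ is at most $C$ on $[0,2\kappa)$ and at most $C\kappa$ afterwards.

*Step 2: one window.* Let $I_k:=[kS,(k+1)S]$ and
$$X_k:=\sup_{I_k}|\xi|,\qquad Y_k:=\max\{X_{k-1},X_k\},\qquad D_k:=\delta+\sup_{t\in I_{k-1}\cup I_k}[e_{\rm f}]_t,$$
with $X_{-1}:=0$. Then $D_k\le C\kappa$. Integration by parts gives $|\int_s^tBe_{\rm f}|\le CD_k$ for $s,t\in I_{k-1}\cup I_k$.

On $[kS-3\kappa,(k+1)S]$, (16) and the zero initial holds give $|e_{\rm a}|\le C(Y_k+\delta)$. Integrating (20), we obtain
$$|\xi(t)-\xi(s)|\le C(\kappa Y_k+D_k)$$
for $s,t$ in this interval with $|t-s|\le3\kappa$. Since $g_{\rm p}$ is $C^2$, the corresponding increment of $(y_\eta,u_{\rm c})$ is at most $C|\xi(t)-\xi(s)|+C\kappa Y_k$. A second use of (16) therefore gives $|e_{\rm a}|\le C(\kappa Y_k+D_k)$ on $I_k\setminus[0,2\kappa)$.

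Integrate (20) again, using the cruder bounds on $[0,2\kappa)$. This yields $|\int_{kS}^t(\dot\xi-F(s,\xi))\,ds|\le C(\kappa Y_k+D_k)$ for $t\in I_k$. Suppose $|\xi(kS)|\le\rho_0$, and compare $\xi$ with the network-free solution starting from $\xi(kS)$. Gronwall's inequality gives
$$|\xi(t)|\le c_0e^{-\lambda(t-kS)}|\xi(kS)|+C(\kappa Y_k+D_k),\qquad t\in I_k.\tag{21}$$

*Step 3: iteration.* The last term of (21) is at most $C\kappa$. Take $\kappa$ so small that it is at most $\rho_0/2$. By induction, $|\xi(kS)|\le\rho_0$ and $|\xi|\le(c_0+\frac12)\rho_0$. By continuity, $\bar t$ can be taken arbitrarily large. This proves existence, non-saturation and the bound on $u$.

Applying (21) on two consecutive windows gives, for $k\ge1$,
$$X_k\le\tfrac18X_{k-1}+C\kappa(Y_k+Y_{k-1})+C(D_k+D_{k-1}).$$
After decreasing $\kappa$, we get $X_0\le C(|\xi(0)|+D_0)$ and
$$X_k\le\tfrac14\max\{X_{k-1},X_{k-2}\}+C(D_k+D_{k-1}).$$
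Thus $U_k:=\max\{X_k,X_{k-1}/2\}$ satisfies $U_k\le U_{k-1}/2+C(D_k+D_{k-1})$. Together with $|e_{\rm a}|\le C(Y_k+\delta)$, this proves (18) with $\alpha=\ln2/(2S)$.

Now fix $\kappa$ and set $\Delta^*:=\kappa$. Choose $T^*$ so small that $\delta\le\kappa$, the loop slots suffice, and Section IV applies.

*Step 4: residual error.* Consider a component of $u^i_{\rm f}$, and let $\Theta_i$ be the right side of (14) for network $i$. If $M^2\Theta_i\le\kappa_1^2$, the projection is eventually inactive. This component of $e_{\rm f}$ then satisfies $[\,\cdot\,]_t\le C\Theta_i$ for large $t$. If $M^2\Theta_i>\kappa_1^2$, the same bound holds with a larger $C$, because $e_{\rm f}$ is bounded and $\kappa$ is fixed. Since $\delta_i\le e^{-L_i}$, (18) gives (19). ∎

**Remark 1.** In contrast to (1), the estimate (18) contains no term in $e_{\rm r}$, and (19) contains no internal signal. Assumptions 5–7 of [1] and its small-delay condition are not used. Neither is its non-saturation hypothesis, which forces the transmitted reference signals to tend to zero when the zoom factors are below one.

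In return, we need Assumptions 2 and 3, common clocks, nodes that form $y_\eta$, and a decoder that is more than a zero-order hold. We also do not recover the explicit region of periods and delays in [1]. The bound (19) is asymptotic in nature: its constants are large, and we do not bound the duration or the computational cost of the codec search. □

### D. Optimality of the Tracking Performance

By a *scheme* we mean any deterministic choice of ETMs, protocols, quantizers, controllers and decoders with two properties. First, $|u|\le U$ for a fixed constant $U$. Second, for given access times and delays, the input block $u^i$ on $[0,t]$ is determined by the symbols of network $i$ up to time $t$. The encoders may know the profiles, all states, and even the future of the reference. The design above is a scheme when $U$ is large enough.

**Assumption 4.** We have $f_{\rm p}(x,u)=f_0(x)+G(x)u$ with $f_0,G$ of class $C^2$, and $G$ has full column rank on $\mathcal X$. For some $\sigma>0$, every $u_{\rm f}$ whose components are bounded by $\sigma$ and $\sigma$-Lipschitz occurs in $\mathcal R$.

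**Theorem 2.** Let Assumption 4 hold, and fix $U$, the alphabets and the profiles. Let network $i$ have the access times $jT_i$ and a constant delay. There is a constant $C$ such that, for all small $T_i$ and every scheme, some reference in $\mathcal R$ with these profiles gives
$$E\ge\exp(-L_i-C\ln L_i).\tag{22}$$

*Proof.* Write $A,r,L$ for $A_i,r_i,L_i$. Put
$$n:=\lceil L\rceil,\qquad\beta:=\frac{50r}{n^2},\qquad\tau:=\frac{2\pi}{\beta}\Big(1+\frac2n\Big),\qquad\epsilon:=n^{-5}e^{-L-20}.$$
By (3), $n$ is large when $T_i$ is small.

*Step 1: a random reference.* For $1\le l\le n^2$, let $\omega_l:=(l-\frac12)\beta$ and $a_l:=a(l\beta)$. Let $c_{lk}$, $k\in\mathbb Z$, be independent and uniformly distributed on the complex discs $|c|\le a_l/n^4$. With $\phi(s):=\operatorname{sinc}(\pi s)\operatorname{sinc}(\pi s/n)$, define
$$v_l(t):=\sum_k2\operatorname{Re}(c_{lk}e^{{\rm i}\omega_lt})\,\phi(t/\tau-k),\qquad v:=\sum_lv_l,\qquad g:=v+\dot v.$$
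The spectrum of $v_l$ lies in the set $\big||\omega|-\omega_l\big|\le\frac\pi\tau(1+\frac1n)$, and this radius is less than $\beta/2$.

Since $\sum_k|\phi(s-k)|\le Cn$, we have $\|v_l\|\le Ca_l/n^3$. By (P1), $v_l+\dot v_l$ is bounded by $CA(l\beta)/n^3$ and is $C/n^3$-Lipschitz. Hence $g$ has norm and Lipschitz constant at most $C/n$. Summing over the bands with $l\beta>\omega$ gives $\mathcal E_\omega(g)\le CA(\omega)/n$.

For large $n$, we can therefore take $m_i$ independent copies of $Mg$ as $u^i_{\rm f}$, and zero for the other blocks. Every realization occurs in $\mathcal R$ and has the required profiles.

*Step 2: small-ball probability.* Let $\psi_l$ be the trapezoid that equals $1$ for $|\omega-\omega_l|\le\frac\pi\tau(1+\frac1n)$ and $0$ for $|\omega-\omega_l|\ge\beta/2$. Then
$$\Lambda(\psi_l)\le Cn^{1/4},\qquad (K_{\psi_l}v)(k\tau)=c_{lk}e^{{\rm i}\omega_lk\tau}.$$
The kernels are integrable and the realizations are uniformly bounded. So there is $t_1$, independent of $t_0$ and $t$, with the following property. If two realizations of $v$ differ by at most $2\epsilon$ on $[t_0,t]$, then their coefficients with $k\tau\in[t_0+t_1,t-t_1]$ differ by at most $n\epsilon$.

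A given disc of radius $n\epsilon$ contains $c_{lk}$ with probability at most $e^{-2(L+20+\ln a_l)_+}$. For fixed $t_0$, the probability that $v$ stays within $\epsilon$ of a given function on $[t_0,t]$ is therefore at most $e^{-r'(t-O(1))}$, uniformly in that function, where
$$r':=\frac2\tau\sum_{l=1}^{n^2}(L+20+\ln a_l)_+ .$$

We claim that $r'>r$. The function $w:=(L+\ln a)_+$ is nonincreasing, is bounded by $L$, and has integral $\pi r$. Thus $w(r)\le\pi$. For $\omega\ge50r$ we have $a(\omega)\le a(r)/25$, so $w(\omega)=0$ because $\ln25>\pi$. Consequently,
$$\frac\beta\pi\sum_{l=1}^{n^2}w(l\beta)\ge r-\frac{\beta L}\pi\ge r\Big(1-\frac{16}n\Big).$$
Since $(L+20+\ln a_l)_+\ge(1+20/n)w(l\beta)$, we obtain for $n>160$
$$r'\ge r\,\frac{(1+20/n)(1-16/n)}{1+2/n}>r.$$

*Step 3: counting.* Let $\mathbf v$ be the vector of the $m_i$ copies of $v$, and let
$$\hat{\mathbf v}(t):=\frac1M\int_0^te^{s-t}u^i(s)\,ds.$$
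On $[0,t]$ there are at most $Q_i^{1+t/T_i}=Q_ie^{m_irt}$ possible functions $\hat{\mathbf v}$. The probability that $\mathbf v$ is within $\epsilon$ of one of them on $[t_0,t]$ is $O(e^{-m_i(r'-r)t})$. Let $t\to\infty$ and take the union over integer $t_0$. It follows that, for almost every realization,
$$\limsup_{t\to\infty}|\hat{\mathbf v}(t)-\mathbf v(t)|\ge\epsilon.\tag{23}$$

*Step 4: the plant.* Fix such a realization. We may assume $E<1$. For large $t$,
$$u-u_{\rm f}=G^\dagger(x_{\rm r})\dot\eta+O(|\eta|),\qquad G^\dagger:=(G^{\rm T}G)^{-1}G^{\rm T}.$$
The matrix $G^\dagger(x_{\rm r}(t))$ is bounded and Lipschitz in $t$. Multiply by $e^{s-t}$ and integrate by parts. This gives $\limsup|\hat{\mathbf v}-\mathbf v|\le CE$. With (23), we conclude that $E\ge\epsilon/C$, which is (22). ∎

Let $E^*$ be the infimum, over all schemes, of the worst-case residual error. The worst case is over the references with the given profiles, the initial errors $|\xi(0)|\le\rho_0$, and the timings allowed by Assumption 1.

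**Corollary 1.** Let Assumptions 1–4 hold, fix the alphabets and the profiles, and let $U$ be at least the input bound of Theorem 1. Let all $T_i\to0$, with $\Delta_i\le\Delta^*$ and $r_i\Delta_i=o(L_i^2)$. Then
$$\ln(1/E^*)=(1+o(1))\min_iL_i,$$
and the scheme of Theorem 1 attains this exponent. The delay conditions hold in particular when $\Delta_i\le T_i$.

*Proof.* By (3), $L_i\to\infty$. Combine (19) and (22). If $\Delta_i\le T_i$, then $r_i\Delta_i\le\ln Q_i$. ∎

## VI. Illustrative Example

We first evaluate (5) for one network, with $r=\ln Q/(mT)$ and three profiles.

| Profile $A(\omega)$ | $H_A(L)\sim$ | Optimal error $E^*$ | Sufficient delay condition |
|---|---|---|---|
| $(1+\omega)^{-s}$, $s\ge1$ | $\frac{s+1}\pi e^{L/(s+1)}$ | $T^{s+1+o(1)}$ | $\Delta=o(T\ln^2T)$ |
| $\min\{1,\gamma\}e^{-\gamma\omega}$ | $\frac{L^2}{2\pi\gamma}$ | $e^{-(1+o(1))\sqrt{2\pi\gamma r}}$ | $\Delta\to0$ |
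| $\mathbf 1_{\{\omega<\Omega\}}/(1+\omega)$ | $\frac{\Omega L}\pi$ | $e^{-(1+o(1))\pi r/\Omega}$ | $\Delta\le\Delta^*$ |

Up to scaling, these classes contain, respectively, the bounded inputs with $s$ bounded derivatives, the inputs that are bounded and analytic in $|\operatorname{Im}t|<\gamma$, and the bounded inputs of bandwidth $\Omega$ [19].

Now consider the plant and controller
$$\dot x_{\rm p}=\sin x_{\rm p}+u,\qquad y_{\rm p}=x_{\rm p},\qquad \dot x_{\rm c}=-4x_{\rm c}-8(y_{\rm p}-y_{\rm r}),\qquad u_{\rm c}=x_{\rm c}.$$
Take $M=1$ and $\mathcal X=[-3\pi/2,3\pi/2]$. This interval is invariant under all $|u_{\rm f}|\le1$. Let $\mathcal R$ contain all references that start in $\mathcal X$ and have a $1$-Lipschitz input bounded by $1$. Then Assumptions 2 and 4 hold.

Write $\sin x_{\rm p}-\sin x_{\rm r}=c(t)\eta$ with $|c|\le1$. For $\zeta:=x_{\rm c}+2\eta$ and $V:=4\eta^2+\zeta^2$, the network-free loop satisfies
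$$\tfrac12\dot V=4(c-2)\eta^2+2c\eta\zeta-2\zeta^2\le-\tfrac34V.$$
So Assumption 3 holds for every $\rho_0$.

Let $u_{\rm f}=\frac12\sin t$, with access period $T\le1$ and a constant delay. Suppose that the input is held between arrivals, as in [1]. There are arbitrarily late hold intervals $[t-T/2,t+T/2]$ on which $\dot u_{\rm f}\ge1/4$. In the second difference $\eta(t+T/2)-2\eta(t)+\eta(t-T/2)$, the held input cancels, while $u_{\rm f}$ contributes at least $T^2/16$ in modulus. Hence $(4+T)E\ge T^2/16$, and
$$E\ge T^2/80$$
for every ETM, even without quantization.

In contrast, take $Q=2$, so that each access carries a pulse or silence. For any fixed $\Delta\le\Delta^*$, Theorem 1 gives
$$E\le2^{-(1-o(1))\pi/T}$$
for this reference and for every other input of bandwidth $1$ bounded by $\frac12$.

## VII. Conclusions

For exponentially stable tracking loops that satisfy Assumptions 1–3, we constructed a decentralized event-triggered and quantized implementation whose residual error is governed by the equation $H_{A_i}(L_i)=r_i$. Under Assumption 4 and the delay condition of Corollary 1, its exponent is optimal and does not depend on the plant. The exact size of the lower-order terms, the optimal accuracy under larger delays, and the effect of packet losses remain open.
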